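# ON HENRICI'S TRANSFORMATION FOR ZIGZAGGING GRADIENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhanizar proved that a modified Henrici transformation accelerates the optimal-step gradient method in $\mathbb R^p$ if $p$ consecutive gradients stay uniformly linearly independent. For $p\ge3$ this hypothesis holds only when the method is already superlinear. We remove it for strongly convex $C^\infty$ functions whose Hessian at the minimizer has simple eigenvalues. For almost every starting point near the minimizer (in all of $\mathbb R^p$ if the function is analytic), the same transformation is eventually defined, has bounded weights and squares the error. Examples show that the exponent 2 is optimal, that exceptional starting points exist, and that no finite order of smoothness suffices.

**1. Introduction.** Henrici's transformation [5, 11] estimates the limit of a vector sequence from a few consecutive terms by solving one linear system. Rhanizar [10] adapted it to unconstrained optimization. Here we study his transformation in the usual situation, where the gradients zigzag and become nearly dependent.

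We work in $\mathbb R^p$, $p\ge2$, with the Euclidean inner product and norm. The coordinates of $x$ are $x^{(j)}$. "Null" and "almost every" refer to Lebesgue measure, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The problem is to compute

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^p}f(x),\tag{1.1}$$

where, for some $m>0$,

$$\langle\nabla^2f(x)y,y\rangle\ge m\|y\|^2\qquad\text{for all }x,y.\tag{1.2}$$

Put $H=\nabla^2f(x^*)$. The gradient method with optimal step is

$$x_{n+1}=x_n-\lambda_ng_n,\qquad g_n=\nabla f(x_n),\qquad \lambda_n\in\operatorname*{argmin}_\lambda f(x_n-\lambda g_n).\tag{1.3}$$

We write $r_n=\|g_n\|$ and $u_n=g_n/r_n$. Let $\Delta X_n$ and $\Delta F'(x_n)$ be the matrices with columns $x_{n+i+1}-x_{n+i}$ and $g_{n+i+1}-g_{n+i}$, $0\le i<p$. The *modified Henrici transformation* is

$$h'_n=x_n-\Delta X_n(\Delta F'(x_n))^{-1}g_n.\tag{1.4}$$

Theorem 2.1 of [10] assumes $f\in C^2$, (1.2), and the Gram determinant condition

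$$\det(\langle u_{n+i},u_{n+j}\rangle)_{0\le i,j<p}\ge\varepsilon>0\qquad\text{for all large }n.\tag{1.5}$$

It concludes that $h'_n$ is eventually defined and that $\|h'_n-x^*\|=o(\|x_n-x^*\|)$. Condition (1.5) is automatic for $p=2$. For $p\ge3$ it forces $(x_n)$ to converge superlinearly (Remarks 2.1), so it excludes the sequences that need acceleration.

Hypotheses of this kind are common in nonlinear extrapolation. Uniform independence is assumed for secant methods [9, Chapter 11], and related conditions are used for polynomial extrapolation by Jbilou and Sadok [7] and by Sidi [13], who points out that he cannot prove his. Toth and Kelley [15] assume bounded weights. Other authors change the method, by regularizing the weights [12] or capping them [8]. We leave (1.4) unchanged and prove that its weights are bounded, under the assumptions in the abstract. We know of no earlier theorem of this kind for nonquadratic $f$ and $p\ge3$.

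The proof borrows several ideas. For quadratics, the zigzag was established by Akaike [1] (see also Forsythe [4]), and Yu [16] used centre-stable manifolds to exclude unstable zigzags for almost all starting points. We also use the linearization method of Poincaré and Sternberg [14] and Casorati's determinant criterion [3].

Section 2 contains the acceleration theorems. The examples of Section 3 show their limits.

**2. Convergence acceleration results.** We compare $h'_n$ first with $x_n$ and then with $x_{n+p}$, and finally allow multiple eigenvalues. Consider the linear system

$$\sum_{i=0}^pc_{n,i}=1,\qquad\sum_{i=0}^pc_{n,i}\,g_{n+i}=0.\tag{2.1}$$

Subtracting consecutive columns shows that its matrix is regular exactly when $\Delta F'(x_n)$ is. In that case $h'_n=\sum_ic_{n,i}x_{n+i}$. We call $c_n=(c_{n,0},\dots,c_{n,p})$ the vector of *weights*.

**2.1.** *Acceleration of $x_n$.* Our main result is the following.

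**THEOREM 2.1.** *Let $f\in C^\infty(\mathbb R^p)$ satisfy (1.2), and let the eigenvalues of $H$ be simple. There is a neighbourhood $U$ of $x^*$, equal to $\mathbb R^p$ if $f$ is real analytic, such that for almost every $x_0\in U$:*

(1) *$h'_n$ is defined for all large $n$;*

(2) *the sequences of weights $(c_{2k})$ and $(c_{2k+1})$ converge;*

(3) $\|h'_n-x^*\|=O(\|x_n-x^*\|^2)$.

We shall expand $g_n$ in geometric sequences whose coefficients depend rationally on the limiting zigzag. Row operations then give (2.1) a limit, and an algebraic argument shows that this limit is regular. This takes six lemmas. In them $f$ is $C^\infty$ and satisfies (1.2), and the eigenvalues are assumed simple only where stated.

We may suppose that $x^*=0$ and $H=\operatorname{diag}(\mu_1,\dots,\mu_p)$. By (1.2), $\nabla f$ is a diffeomorphism of $\mathbb R^p$; let $\phi$ be its inverse. On a sublevel set of $f$ we have $f(x)-f(0)\asymp\|x\|^2\asymp\|\nabla f(x)\|^2$, and each step reduces $f-f(0)$ by at least a fixed factor [2, §9.3]. Hence

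$$r_{n+k}\le Cq^kr_n,\qquad q<1,\tag{2.2}$$

with constants depending only on the sublevel set.

Let $S$ be the map $g_n\mapsto g_{n+1}$, with $S(0)=0$. For $r\in\mathbb R$ and $u\ne0$,

$$S(ru)=rW(r,u),\qquad W=u-\lambda Au,\qquad A=\int_0^1\nabla^2f(\phi(ru)-\tau\lambda ru)\,d\tau,\tag{2.3}$$

where $\lambda$ solves $\langle W,u\rangle=0$. The derivative of $\langle W,u\rangle$ in $\lambda$ is at most $-m\|u\|^2$. So $\lambda$ and $W$ are smooth in $(r,u)$, also at $r=0$, and they are analytic if $f$ is. Moreover $\lambda(0,u)=\|u\|^2/\langle Hu,u\rangle$.

Let $\mathbb K$ be the countable field generated by the partial derivatives of $f$ at $0$. By implicit differentiation, the Taylor coefficients of $W$ in $r$ at $r=0$ are polynomials in $u$ over $\mathbb K$, divided by powers of $\langle Hu,u\rangle$. We call a point *generic* if its coordinates are algebraically independent over $\mathbb K$. Almost every point is generic.

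The first lemma is Akaike's argument with a summable error term.

**LEMMA 2.1.** *An orbit $(g_n)$ with no zero term is of one of two types.*

(A) *For all $n$, $r_{n+1}\le Cr_n^2$ and $\|Hu_n-u_n/\lambda_n\|\le Cr_n$, where $C$ depends only on a sublevel set containing $x_0$.*

(B) *The sequence $(u_{2k})$ converges to a vector with nonzero components in exactly two eigenspaces of $H$.*

*Proof.* Put $a_n=1/\lambda_n$ and $b_n=a_nr_{n+1}/r_n$. By (2.3),

$$A_nu_n=a_nu_n-b_nu_{n+1},\qquad A_n=H+O(r_n),\qquad u_n\perp u_{n+1}.\tag{2.4}$$

Thus $a_n\ge m$, and $a_n,b_n$ are bounded. Computing $\langle Hu_n,u_{n+1}\rangle$ in two ways gives

$$b_n=b_{n+1}\langle u_n,u_{n+2}\rangle+O(r_n).\tag{2.5}$$

Hence $\frac12b_{n+1}\|u_{n+2}-u_n\|^2\le b_{n+1}-b_n+Cr_n$. By (2.2), $b_n$ has a limit $b$, and

$$b_n\le b+Cr_n,\qquad\sum_n b_{n+1}\|u_{n+2}-u_n\|^2<\infty.\tag{2.6}$$

If $b=0$, then (2.4) and (2.6) give (A).

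Let $b>0$. Then $u_{n+2}-u_n\to0$, and by (2.4),

$$(H-a_{n+1})(H-a_n)u_n=b_nb_{n+1}u_{n+2}+O(r_n).\tag{2.7}$$

Each limit point $u$ of $(u_n)$ is therefore annihilated by a monic quadratic polynomial in $H$, and $\|Hu-\langle Hu,u\rangle u\|=b$. So $u$ has components in exactly two eigenspaces, with eigenvalues $\mu<\mu'$, and the product of their norms is $b/(\mu'-\mu)$.

The list of norms of the components of $u_{2k}$ thus has finitely many limit points. Its increments tend to $0$, so it converges. Let $\Pi$ project onto either of the two surviving eigenspaces. By (2.7), $\Pi u_{2k+2}$ is a multiple of $\Pi u_{2k}$ up to $O(r_{2k})$, and the factor must tend to $1$. Hence $\Pi u_{2k}/\|\Pi u_{2k}\|$ has summable increments, which gives (B). ∎

We now introduce coordinates for type (B). Fix two eigenvalues $\mu<\mu'$, order the coordinates so that their eigenspaces come first, and write

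$$g=w\,(1,t,z),\qquad t=(t',t''),\qquad\xi=(w,z).$$

Here $(1,t')$ and $t''\neq0$ belong to the eigenspaces of $\mu$ and $\mu'$, and $z$ collects the remaining coordinates. For simple eigenvalues, $t=t''$ is a number. There are finitely many such charts, and for an orbit of type (B), $g_{2k}$ tends in one of them to a point $(t,\xi)=(t,0)$.

In the chart, $S$ sends $w$ to $wW^{(1)}$ and $(1,t,z)$ to $W/W^{(1)}$, where $W=W(w,(1,t,z))$. Let $\ell(t)$ be the step at $\xi=0$. Then $\mu<1/\ell<\mu'$, so $W^{(1)}=1-\ell\mu\ne0$ there. Thus $S$ is smooth near $\xi=0$, and its Taylor coefficients in $\xi$ lie in the field of rational functions $\mathbb K(t)$. Direct calculation gives

$$S(t,0)=(\iota t,0),\qquad\iota t=\Big(t',-\frac{1+\|t'\|^2}{\|t''\|^2}\,t''\Big),\qquad\iota^2=\mathrm{id},\qquad\frac1{\ell(t)}+\frac1{\ell(\iota t)}=\mu+\mu'.$$

For $w=0$ the steps are even functions of $z$. So $T=S^2$ has the form

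$$t\mapsto t+O(\|\xi\|),\qquad w\mapsto(M_0+O(\|\xi\|))w,\qquad z^{(j)}\mapsto(M_j+O(\|z\|^2))z^{(j)}+B_j(t,\xi)w,\tag{2.8}$$

with all factors smooth. To express the multipliers, put

$$s=\ell(t)\ell(\iota t),\qquad\omega=(1/\ell-\mu)(\mu'-1/\ell),\qquad\kappa_j=\mu_j(\mu+\mu'-\mu_j).$$

Both $s$ and $\omega$ are nonconstant and invariant under $\iota$. Two steps at $\xi=0$ multiply the $j$th coordinate by $1-s\kappa_j$, so

$$M_0=1-s\mu\mu'=s\omega\in(0,1),\qquad M_j=\frac{1-s\kappa_j}{M_0}=1-\frac{(\mu_j-\mu)(\mu'-\mu_j)}{\omega}.\tag{2.9}$$

The eigenvalues of $DT(t,0)$ are $1$, $M_0$ and the $M_j$.

**LEMMA 2.2.** *Suppose that $H$ is not a multiple of the identity. There is a neighbourhood $V$ of $0$, equal to $\mathbb R^p$ if $f$ is analytic, such that:*

(1) *the points $g_0\in V$ whose orbits meet a given null set form a null set;*

(2) *if the eigenvalues are simple, the orbit of almost every $g_0\in V$ is of type (B).*

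*Proof.* (1) Put $J(r,u)=\det\partial_uW(r,u)$, which equals $\det DS(ru)$ for $r\ne0$. In a chart, $J$ is $(W^{(1)})^{p-1}$ times the Jacobian of $S$ in that chart. For generic $t$ the matrix $DT(t,0)$ is regular, so the analytic function $J(0,\cdot)$ is not identically zero on the connected set $\mathbb R^p\setminus\{0\}$. It therefore has no zero of infinite order.

By compactness of the unit sphere, $\det DS$ has no zero of infinite order in some punctured ball about $0$. If $f$ is analytic, this holds in $\mathbb R^p\setminus\{0\}$. A zero of finite order is a regular zero of some partial derivative, so these zeros lie in countably many hypersurfaces. Elsewhere $S$ is a local diffeomorphism, so preimages of null sets are null in this region. For $V$ take the image under $\nabla f$ of a small sublevel set, or $\mathbb R^p$ in the analytic case. Since $S(V)\subset V$, (1) follows.

(2) By (1), almost no orbit reaches $0$. By (1) and Fubini's theorem, it remains to show that, for each small fixed $r_0$, the directions $u_0$ of type (A) form a null subset of the sphere. The constants below do not depend on $r_0$ or $n$.

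For type (A), $Cr_n\le(Cr_0)^{2^n}$, and $u_n$ is within $O(r_n)$ of one of the $2p$ signed basis vectors. Take two such orbits with the same $r_0$ and the same signed basis vectors for $n\le N$, and let $\delta$ denote differences between them. We claim that, for some $K\ge1$ and all $n<N$,

$$|\delta r_{n+1}|\le Kr_0(|\delta r_n|+\|\delta u_n\|),\qquad\|\delta u_n\|\le K(\|\delta u_{n+1}\|+|\delta r_n|).\tag{2.10}$$

Write $W(r_n,u_n)=\rho_nu_{n+1}$, so that $r_{n+1}=\rho_nr_n$. Then $\rho_n=O(r_0)$ and $\delta\rho_n=O(|\delta r_n|+\|\delta u_n\|)$, which gives the first inequality.

For the second, let $u_n$ be near $\pm e_i$ and $u_{n+1}$ near $\pm e_j$; then $i\ne j$. Put $E=r_0\|\delta u_n\|+|\delta r_n|+\|\delta u_{n+1}\|$. Since $\partial_uW(0,\pm e_i)=I-H/\mu_i$, we have

$$(I-H/\mu_i)\,\delta u_n=\pm\delta\rho_n\,e_j+O(E).$$

So the coordinates of $\delta u_n$ other than the $i$th and $j$th are $O(E)$. Taking differences in $\|u_n\|^2=1$ and in $\langle u_n,u_{n+1}\rangle=0$ gives the same bound for these two. For small $r_0$ the term $r_0\|\delta u_n\|$ can be absorbed, which proves (2.10).

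Let $8K^3r_0\le1$. If $2K|\delta r_n|\le\|\delta u_n\|$, then (2.10) gives $\|\delta u_n\|\le2K\|\delta u_{n+1}\|$ and then $2K|\delta r_{n+1}|\le\|\delta u_{n+1}\|$. As $\delta r_0=0$, induction yields $\|\delta u_0\|\le(2K)^N\|\delta u_N\|$. The directions of type (A) are thus covered by $(2p)^{N+1}$ sets of diameter $O((2K)^N(Cr_0)^{2^N})$. Letting $N\to\infty$ finishes the proof. ∎

From now on $H$ and $V$ are as in Lemma 2.2. We fix a chart, and "type (B)" means that $g_{2k}=(t_k,w_k,z_k)$ tends to a point $(t,0)$ of this chart.

**LEMMA 2.3.** *For almost every $g_0\in V$ of type (B), the limit $t$ is generic and $0<|M_j(t)|<1$ for all $j$. In particular, $\mu$ and $\mu'$ are the extreme eigenvalues.*

*Proof.* We use the centre-stable manifold theorem [6, Theorem 5.1] in the following form. Suppose that the derivative of a smooth map, invertible or not, has an eigenvalue of modulus $>1$ at a fixed point. Then the points whose forward orbits stay close enough to that point lie on a Lipschitz graph of positive codimension. By a countable covering and Lemma 2.2(1), almost no orbit converges to any such fixed point. This disposes of the case where some $|M_j(t)|>1$.

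By (2.9), no $M_j$ equals $1$. Suppose that $M_j(t)=-1$ for some $j$. By (2.8), $\|z_k\|\le C(\|z_{k+1}-z_k\|+|w_k|)$ for large $k$. So $\epsilon_k=\|z_k\|^2+|w_k|$ is summable, by (2.2) and (2.6).

By (2.4), $b_{2k}^2=\omega(t_k)+O(\epsilon_k)$, so (2.6) gives $\omega(t_k)\le\omega(t)+C\epsilon_k$. Hence $M_j(t_k)=1-2\omega(t)/\omega(t_k)\le-1+C\epsilon_k$, and

$$|z^{(j)}_{k+1}|\ge(1-C\epsilon_k)|z_k^{(j)}|-C|w_k|.$$

Since $z_k\to0$, it follows that $|z^{(j)}_k|\le C\sum_{l\ge k}|w_l|=O(|w_k|)$.

Replace the coordinate $z^{(j)}$ by $\zeta=z^{(j)}/w$. By (2.8), $T$ is still smooth. The bounded sequence $(\zeta_k)$ satisfies $\zeta_{k+1}=(B_j(t,0)-\zeta_k)/M_0(t)+o(1)$, and $M_0(t)<1$, so it converges. At the limiting fixed point, the $\zeta$-direction is an eigenvector with eigenvalue $-1/M_0(t)$. This case is therefore also negligible.

Finally, suppose that all $|M_j(t^0)|<\beta<1$, including $j=0$. For a suitable norm and $y$ near $(t^0,0)$, the points $T^ky=(t_k,\xi_k)$ stay near $(t^0,0)$, and $\|\xi_k\|\le\beta^k\|\xi_0\|$. As $DT(t^0,0)$ has spectral radius $1$, we may also assume $\|DT^k(y)\|\le C\beta^{-k/2}$. Differentiating (2.8) with respect to $y$ gives

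$$\|D\xi_{k+1}\|\le\beta\|D\xi_k\|+C\beta^{k/2},\qquad\|Dt_{k+1}-Dt_k\|\le C\|D\xi_k\|+C\beta^{k/2}.$$

So $\lim t_k$ is a $C^1$ function of $y$. It equals $t$ at $y=(t,0)$, hence it is a submersion near $(t^0,0)$, and its value is generic for almost every $y$ there. A countable covering and Lemma 2.2(1) give the same for almost every $g_0$. By (2.9), $M_j(t)\ne0$ for generic $t$, and $M_j>1$ if $\mu_j\notin[\mu,\mu']$. ∎

We may now take $\mu,\mu'$ to be the extreme eigenvalues. Let $M(t)$ be the diagonal matrix of the multipliers (2.9). For a multi-index $\alpha$, let $M^\alpha$ be the corresponding product of their powers.

**LEMMA 2.4.** (1) *If $M^\alpha=\pm M^{\alpha'}$ in $\mathbb K(t)$, then the sign is $+$, $\alpha_0=\alpha_0'$ and $|\alpha|=|\alpha'|$.*

(2) *There is an invertible formal change of variables, given by power series in $\xi$ over $\mathbb K(t)$ and fixing the points $(t,0)$, which transforms $S$ into a map*

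$$L(t,\xi)=(\iota t,\Lambda(t)\xi),\qquad\text{with}\quad L^2(t,\xi)=(t,M(t)\xi).$$

*Proof.* (1) The function $s$ is transcendental over $\mathbb K$, and

$$M^\alpha=(1-s\mu\mu')^{2\alpha_0-|\alpha|}\prod_{j\ne0}(1-s\kappa_j)^{\alpha_j},\qquad\kappa_j>\mu\mu'>0.$$

As a function of $s$, this equals $1$ at $s=0$, and its zeros and poles determine $2\alpha_0-|\alpha|$ and $|\alpha|-\alpha_0$.

(2) All denominators below are nonzero by (1). Adding $B_j(t,0)w/(M_j-M_0)$ to $z^{(j)}$ puts $T$ in the form $(t+O(\xi^k),M\xi+O(\xi^{k+1}))$ with $k=1$. We pass from $k$ to $k+1$ in two stages. First, each term $a(t)\xi^\alpha$ of degree $k$ in the $t$-component is removed by adding $a\xi^\alpha/(1-M^\alpha)$ to $t$. Then each term $a(t)\xi^\alpha$ of degree $k+1$ in the $\xi^{(j)}$-component is removed by adding $a\xi^\alpha/(M_j-M^\alpha)$ to $\xi^{(j)}$. In the formal limit, $T=(t,M\xi)$.

Write $S=(\tau,\eta)$ in these variables. Since $S$ commutes with $T$,

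$$\tau(t,M\xi)=\tau(t,\xi),\qquad\eta(t,M\xi)=M(\tau)\,\eta(t,\xi).$$

By (1), the first identity forces $\tau=\iota t$. Then $M(\tau)=M(t)$, and by (1) again the second forces $\eta$ to be linear in $\xi$. ∎

Let $\Psi(t,\xi)$ be the vector $g=w(1,t,z)$ written as a formal series in the new variables. It has no term of degree $0$ in $\xi$. Let $\Psi_N$ be its truncation at degree $N$.

**LEMMA 2.5.** *Fix $N_0\ge1$. For almost every $g_0\in V$ of type (B), with limit $(t,0)$, there are $N\ge N_0$, $n_0$ and a generic point $y=(t,\xi)$ such that, for each fixed $i\ge0$,*

$$g_{n_0+2k+i}=\Psi_N(L^{2k+i}y)+o(\gamma^{N_0k}),\qquad\gamma=\min_j|M_j(t)|,\tag{2.11}$$

*where the minimum includes $j=0$.*

*Proof.* Let $t^0$ be a limit as in Lemma 2.3. Choose $\beta_0,\beta$ with $0<\beta_0<|M_j(t^0)|<\beta<1$ for all $j$, and then $N\ge N_0$ with $2\beta^N<\beta_0^{N_0}$. Since $t^0$ is generic, the change of variables of Lemma 2.4, truncated at degree $N$, defines smooth coordinates near $(t^0,0)$. In them,

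$$T-L^2,\qquad g-\Psi_N,\qquad S(g)-\Psi_N\circ L$$

are smooth and $O(\|\xi\|^{N+1})$.

Put $\Phi_k=L^{-2k}\circ T^k$. On a small neighbourhood of $(t^0,0)$ we have $\|\xi_k\|\le\beta^k\|\xi\|$ and $\|DT^k\|\le2^k$, and the first and second derivatives of $L^{-2k}$ are $O(\beta_0^{-k})$. Hence

$$\Phi_{k+1}-\Phi_k=(L^{-2k-2}\circ T-L^{-2k-2}\circ L^2)\circ T^k$$

and its derivative are $O((2\beta^N/\beta_0)^k\|\xi\|^N)$. So $\Phi_k$ converges in $C^1$ to a local diffeomorphism $\Phi=\mathrm{id}+O(\|\xi\|^N)$ satisfying $\Phi\circ T=L^2\circ\Phi$.

If $g_{n_0}$ is close enough to $(t^0,0)$ and $y=\Phi(g_{n_0})$, then $T^kg_{n_0}=L^{2k}y+O(\beta^{Nk})$. This gives (2.11) for $i=0,1$, hence for every $i$. The point $y$ is generic unless $g_{n_0}$ lies in a null set. Countably many of these neighbourhoods cover all the points $(t^0,0)$, so Lemmas 2.2(1) and 2.3 finish the proof. ∎

The last lemma is Casorati's classical criterion.

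**LEMMA 2.6.** *Let $\sigma$ be an automorphism of a field $\mathbb F$, with fixed field $\mathbb F^\sigma$. If $R_0,\dots,R_p\in\mathbb F$ are linearly independent over $\mathbb F^\sigma$, then $\det(\sigma^iR_j)_{0\le i,j\le p}\ne0$.*

*Proof.* Otherwise, consider the first row that depends on the preceding ones. Those preceding rows span a proper $\sigma$-invariant subspace containing $(R_0,\dots,R_p)$. Its annihilator is nonzero and $\sigma$-invariant. Choose in it a nonzero vector $a$ with the fewest nonzero entries, one of them equal to $1$. Then $\sigma a-a$ has fewer nonzero entries, so it vanishes. Thus $\sum a_jR_j=0$ is a relation over $\mathbb F^\sigma$, a contradiction. ∎

*Proof of Theorem 2.1.* Take $U=\phi(V)$. By Lemma 2.2 we need only consider type (B).

*Step 1: a nonzero formal determinant.* Regard $\det\Delta F'(x_0)$ as a function of $g_0=wu$, $u=(1,t,z)$, and let $\mathcal D$ be its Taylor series in $\xi$. Let $\ell_0,\ell_1,\ldots>0$ be the successive steps for $w=0$, and put $P_i(x)=\prod_{l<i}(1-\ell_lx)$. Then

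$$g_{i+1}-g_i=-w\ell_iHP_i(H)u+O(w^2).$$

As $P_i$ has degree $i$, the coefficient of $w^p$ in the determinant is a nowhere vanishing factor times

$$t\prod_jz^{(j)}\prod_{i<j}(\mu_j-\mu_i).$$

Hence $\mathcal D\ne0$. The remaining steps do not use the simplicity of the eigenvalues.

*Step 2: row operations.* Let $\mathbb F=\mathbb K(t,\xi)$ and $\sigma R=R\circ L$. This is an automorphism, because $\sigma^2$ is one. In the variables of Lemma 2.4,

$$\mathcal D=\det(\Psi\circ L^{i+1}-\Psi\circ L^i)_{0\le i<p}.$$

Let $N_0$ be the degree of a nonzero term of this series. The determinant remains nonzero when $\Psi$ is replaced by $\Psi_{N_0}$. So the $p$ coordinates of $\Psi_{N_0}$ are linearly independent over $\mathbb F^\sigma$.

Take $N,n_0,y$ from Lemma 2.5. Since $y$ is generic, evaluation at $y$ embeds $\mathbb F$ in $\mathbb R$. Let $\nu$ run through the distinct elements $M^\alpha$, $1\le|\alpha|\le N$. They lie in $\mathbb F^\sigma$. By Lemma 2.4(1), none equals $1$, each determines $|\alpha|$, and the numbers $|\nu(y)|$ are distinct. Order them by decreasing $|\nu(y)|$.

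Put $\mathbb F_\nu=\{R\in\mathbb F:\sigma^2R=\nu R\}$. These are eigenspaces of an $\mathbb F^\sigma$-linear map, so their sum, together with $\mathbb F_1$, is direct. A term $a(t)\xi^\alpha$ lies in $\mathbb F_{M^\alpha}$. Therefore the $\mathbb F^\sigma$-span $\mathcal V$ of the coordinates of $\Psi_N$ lies in $\bigoplus_\nu\mathbb F_\nu$. By the choice of $N_0$, it has dimension $p$, and each of its nonzero elements has a nonzero component with $|\alpha|\le N_0$.

For each $\nu$, consider the elements of $\mathcal V$ with no component before $\nu$. Choose a basis of the space of their $\nu$-components, and lift it to such elements. Together the lifts form a basis $R_1,\dots,R_p$ of $\mathcal V$. Their first nonzero components $\hat R_j\in\mathbb F_{\nu_j}$ are linearly independent over $\mathbb F^\sigma$, and $|\nu_j(y)|\ge\gamma^{N_0}$.

Write $(R_1,\dots,R_p)^{\mathsf T}=Y\Psi_N$ with $Y\in GL_p(\mathbb F^\sigma)$. The real matrix $Y(y)$ is regular and equals $Y(L^ny)$ for every $n$. So (2.11) gives, for each fixed $i$,

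$$\nu_j(y)^{-k}\,\big(Y(y)\,g_{n_0+2k+i}\big)^{(j)}\longrightarrow(\sigma^i\hat R_j)(y)\qquad(k\to\infty).\tag{2.12}$$

*Step 3: the limiting system.* Put $\hat R_0=1\in\mathbb F_1$. Then $\hat R_0,\dots,\hat R_p$ are linearly independent over $\mathbb F^\sigma$, so $\mathcal C=\det(\sigma^i\hat R_j)\ne0$ by Lemma 2.6.

Let $n=n_0+2k+e$ with $e\in\{0,1\}$. Multiply the $p$ homogeneous equations of (2.1) by $Y(y)$, and divide the $j$th of the resulting equations by $\nu_j(y)^k$. The right-hand side is unchanged. By (2.12), the matrix tends to one with determinant $(\sigma^e\mathcal C)(y)\ne0$. This proves (1) and (2).

Finally, $\phi(g)=H^{-1}g+O(\|g\|^2)$. So (2.1), (2.2) and the boundedness of the weights give

$$h'_n=\sum_{i=0}^pc_{n,i}\big(\phi(g_{n+i})-H^{-1}g_{n+i}\big)=O(r_n^2),\tag{2.13}$$

which is (3). ∎

**Remarks 2.1.** (1) Let $p\ge3$, and assume only $f\in C^2$ and (1.2). Then (2.5) holds with $o(1)$ in place of $O(r_n)$. The determinant in (1.5) is at most $1-\langle u_n,u_{n+2}\rangle^2$. So (1.5) implies $\limsup b_n\le\sqrt{1-\varepsilon}\,\limsup b_n$, whence $r_{n+1}/r_n\to0$. Thus, for $p\ge3$, the theorem of [10] concerns only superlinearly convergent sequences. In the setting of Theorem 2.1, their starting points form a null subset of $U$.

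(2) The constant in (3) depends on $x_0$. The theorem concerns exact arithmetic: for $p\ge3$ the matrices $\Delta F'(x_n)$ become ill-conditioned, although the weights stay bounded.

**2.2.** *Acceleration of $x_{n+p}$.* Theorem 2.3 of [10] gives $\|h'_n-x^*\|=o(\|x_{n+p}-x^*\|)$ under (1.5). This estimate improves in the same way. Up to a constant, one transformation is as good as doubling the number of gradient steps.

**THEOREM 2.2.** *Under the assumptions of Theorem 2.1, for almost every $x_0\in U$ there is $\theta\in(0,1)$ such that $\|x_n-x^*\|\asymp\theta^{n/2}$, and*

$$\|h'_n-x^*\|=O(\|x_{n+p}-x^*\|^2),\qquad\|h'_n-x^*\|=O(\|x_{2n}-x^*\|).$$

*Proof.* By Lemma 2.3 and the last part of its proof, $(t_k,\xi_k)$ tends to $(t,0)$ geometrically. So (2.8) gives $r_{2k}\asymp|w_k|\asymp\theta^k$, with $\theta=M_0(t)$. By (2.2), $r_{2k+1}\asymp\theta^k$ too. Now apply Theorem 2.1(3). ∎

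**2.3.** *Multiple eigenvalues.* For a quadratic with a multiple eigenvalue, the gradients of each orbit lie in a proper subspace, and $h'_n$ never exists. For analytic functions, it is enough to exclude this total breakdown.

**THEOREM 2.3.** *Let $f$ be real analytic and satisfy (1.2). Suppose that $h'_0$ is defined for at least one starting point. Then for almost every $x_0\in\mathbb R^p$, either $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2)$, or the conclusions of Theorems 2.1 and 2.2 hold.*

*Proof.* The first alternative covers terminating orbits and type (A). Type (B) can occur only if $H$ is not a multiple of the identity. For it the preceding proofs apply, once we know that $\mathcal D\ne0$.

Suppose that $\mathcal D=0$. By analyticity in the chart, $\det\Delta F'(x_0)$ vanishes on a nonempty open set of $g_0$. Now $S$ maps analytic curves to analytic curves. Indeed, a curve that is not identically zero has locally the form $\tau^ku(\tau)$ with $u(0)\ne0$, and its image is $\tau^kW(\tau^k,u(\tau))$. So the determinant is analytic on every line in the space of $g_0$. It vanishes on each line meeting the open set, hence everywhere, contrary to the hypothesis. ∎

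**Remark 2.2.** Suppose that $H$ is not a multiple of the identity. By Lemmas 2.1 and 2.2(1), the first alternative then requires, outside a null set, that $u_0$ be within $O(r_0)$ of an eigenspace. So it occupies a fraction $O(\rho)$ of the ball $\|g_0\|\le\rho$ as $\rho\to0$. We do not know whether it is always confined to a null set.

**3. Examples.** We show that the exponent 2, the exceptional set and the infinite differentiability in Theorem 2.1 cannot be improved.

**EXAMPLE 1** (*the exponent 2 is optimal for every $p$*). Let

$$f(x)=\tfrac12\sum_{j=1}^pj\,(x^{(j)})^2+(x^{(1)})^3+(x^{(1)})^4,$$

which satisfies (1.2) with $m=1/4$. For almost every $x_0$, Theorem 2.1 applies, with $\mu=1$, $\mu'=p$ and $t$ transcendental. Form the polynomials $P_i$ with the alternating steps $\ell(t),\ell(\iota t)$.

As $f$ is separable, $g^{(j)}_{n+i}=g_n^{(j)}(P_i(j)+o(1))$ for even $n$. Here $g_n^{(j)}\ne0$ for large $n$, because $\Delta F'(x_n)$ is regular. The limits $\bar c_i$ of the even weights therefore satisfy

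$$\sum_i\bar c_iP_i(x)=\pi(x):=\prod_{j=1}^p(1-x/j).$$

By (2.13), the first coordinate of $h'_n$ is $-3(g_n^{(1)})^2(E(t)+o(1))$, where $E=\sum_i\bar c_iP_i(1)^2\in\mathbb Q(t)$. At $t=1$ both steps equal $2/(p+1)$, and $E(1)=\pi(2p/(p+1))\ne0$. So $E$ has no transcendental zero. For odd $n$, replace $t$ by $-1/t$. Since $|g_n^{(1)}|\asymp r_n$, we obtain $\|h'_n\|\asymp\|x_n\|^2$ for almost every $x_0$.

The other two examples share a construction. On $\mathbb R^2$ let $Q(v)=\frac14(v^{(1)})^2+\frac34(v^{(2)})^2$. Let $\ell(v)$ be its optimal step, and put $S_0v=v-\ell(v)\nabla Q(v)$. Then $S_0^2v=\theta(v)v$ for a scalar $\theta$ with $\theta\circ S_0=\theta$. At $v^\pm=(3,\pm1)$ we have $\ell=1$ and $S_0v^\pm=\frac12v^\mp$.

Fix an integer $d\ge3$. Let $\Gamma^+$ be a closed sector about $v^+$, with the origin removed, and let $\Gamma=\Gamma^+\cup S_0\Gamma^+$. We take $\Gamma^+$ so narrow that the two sectors are disjoint and that, on $\Gamma$,

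$$0.4\le\|S_0v\|/\|v\|\le0.6,\qquad|1-\ell(v)|<3^{-3d}.$$

Let $\psi:\mathbb R^2\to\mathbb R$ be positively homogeneous of degree $d$ and smooth away from $0$. For $x=(v,z)\in\mathbb R^3$ put

$$f(x)=Q(v)+\tfrac12z^2+z\psi(v)+K\|x\|^{2d}.\tag{3.1}$$

This function is $C^{d-1}$. The Hessian of $z\psi$ is $O(\|x\|^{d-1})$, and that of the last term is at least $2dK\|x\|^{2d-2}I$. So (1.2) holds for a large $K$, which we fix. Then $x^*=0$ and $H=\operatorname{diag}(\frac12,\frac32,1)$.

Define smooth functions $\eta,\chi$ on $\Gamma$, homogeneous of degree $d$, by

$$\chi=\eta+\psi,\qquad\eta\circ S_0=\eta-\ell\chi.\tag{3.2}$$

Given $\psi$, this is a linear system for $\eta(v),\eta(S_0v)$ with determinant $\pm(\theta^d-(1-\ell(v))(1-\ell(S_0v)))\ne0$. Given $\chi$ instead, the determinant is $\pm(\theta^d-1)\ne0$. So either $\psi$ or $\chi$ may be prescribed on $\Gamma$.

Finally, take an open sector $\Gamma'$ about $v^+$, strictly inside $\Gamma^+$, and put

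$$\Omega=\{(v,z):v\in\Gamma',\ \|v\|<\rho,\ |z-\eta(v)|<\|v\|^d\}.$$

**LEMMA 3.1.** *Let $\rho$ be small, $x_0\in\Omega$ and $x_n=(v_n,z_n)$.*

(1) *$v_{2k}/\|v_{2k}\|$ has a limit $e\in\Gamma^+$, continuous in $x_0$, and $e=v_0/\|v_0\|+O(\|v_0\|^{2d-2})$.*

(2) *If $\chi(S_0e)=\chi(e)\ne0$, then $\Delta X_n$ is regular for all large $n$. However, there is $a>0$ such that, for every large even $n$, either $h'_n$ is undefined or $\|h'_n\|\ge a\|x_n\|^{2-d}$.*

*Proof.* (1) Let $v\in\Gamma$ with $r=\|v\|$ small, and let $z=\eta(v)+\epsilon$ with $|\epsilon|\le r^d$. Put $\delta=r^{2d-2}$. Then

$$\nabla f(x)=\big(\nabla Q(v)+O(\delta r),\ \chi(v)+\epsilon+O(\delta r^d)\big).$$

For $0\le\lambda\le2$, the derivative of $f(x-\lambda\nabla f(x))$ in $\lambda$ is $-\|\nabla Q(v)\|^2(1-\lambda/\ell)+O(\delta r^2)$. So the optimal step is $\ell+O(\delta)$. By (3.2), the next iterate has

$$v_+=S_0v+O(\delta r),\qquad\epsilon_+=(1-\ell)\epsilon+O(\delta r^d),$$

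as long as $v_+\in\Gamma$. In particular, $r/3\le\|v_+\|\le2r/3$, and two steps change the direction of $v$ by $O(\delta)$.

By induction, for small $\rho$ the orbit keeps $v_n\in\Gamma$ and $|\epsilon_n|\le\|v_n\|^d$. The changes of direction are uniformly summable, which gives (1). Since $|1-\ell|<3^{-3d}$, the recursion also gives $\epsilon_n=O(\|v_n\|^{3d-2})$.

(2) Let $n$ be large and even, $r=\|v_n\|$, $\delta=r^{2d-2}$ and $\theta=\theta(e)$. Then $v_n=r(e+O(\delta))$. So, for $0\le i\le4$,

$$g_{n+i}=\big(r[\nabla Q(S_0^ie)+O(\delta)],\ r^d[\chi(S_0^ie)+O(\delta)]\big),\qquad z_{n+i}=r^d[\eta(S_0^ie)+O(\delta)].$$

The vectors $\nabla Q(e)$ and $\nabla Q(S_0e)$ are independent. Applying $S_0^2$ multiplies $\nabla Q$ by $\theta$ and multiplies $\chi,\eta$ by $\theta^d\ne\theta$. Hence any three consecutive vectors among $g_n,\dots,g_{n+4}$ are independent, and $\Delta X_n$, $\Delta X_{n+1}$ are regular.

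Suppose that $h'_n$ is defined, and write its weights as $c=(c_0,\dots,c_3)$. By (2.1) and the hypothesis on $\chi$, the numbers

$$c_0+\theta c_2,\qquad c_1+\theta c_3,\qquad c_0+c_1+\theta^d(c_2+c_3)$$

are $O(\delta\|c\|)$. So $c=c_3[(\theta,-\theta,-1,1)+O(\delta)]$. Since the weights sum to $1$, we get $|c_3|\ge1/(C\delta)$. By (3.2), the last coordinate of $h'_n$ is

$$\sum_ic_iz_{n+i}=c_3r^d\big[(\theta-\theta^d)\ell(e)\chi(e)+O(\delta)\big].$$

Its modulus is at least a positive multiple of $r^d/\delta=r^{2-d}$. ∎

**EXAMPLE 2** (*exceptional starting points for a polynomial*). Take $d=3$ and $\psi(v)=3(v^{(1)})^3+49(v^{(2)})^3$, so that (3.1) is a polynomial of degree 6. We have $\psi(v^+)=130$ and $\psi(v^-)=32$. Then (3.2) gives $\eta(v^+)=-256$ and $\eta(v^-)=-1040$, whence

$$\chi(v^+)=-126=\tfrac18\chi(v^-)=\chi(S_0v^+).$$

Let $v_0$ cross $\Gamma'$ along an arc of small radius, with $z_0=\eta(v_0)$. By Lemma 3.1(1) and the intermediate value theorem, $e=v^+/\|v^+\|$ for some such starting point. For it, the Gram determinant in (1.5) is positive for all large $n$, yet $h'_{2k}$ tends to infinity along the indices at which it is defined. So "almost every" cannot be dropped from Theorem 2.1, even if the gradients are required to be eventually independent.

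**EXAMPLE 3** (*no finite smoothness suffices*). For any $d\ge3$, prescribe $\chi(v)=\chi(S_0v)=\|v\|^d$ for $v\in\Gamma^+$. Define $\psi$ on $\Gamma$ by (3.2), and extend it to a homogeneous function that is smooth on $\mathbb R^2\setminus\{0\}$. Lemma 3.1(2) now applies to every point of the open set $\Omega$, which meets every neighbourhood of $x^*$. Since $f\in C^{d-1}$, Theorem 2.1 becomes false if $C^\infty$ is replaced by $C^k$, for any finite $k\ge2$.
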